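# HOW MANY INTERIOR POINTS DOES A PRACTICAL ERROR BOUND NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Charnes–Semple error bound for quadratic programming corrects an infeasible estimate by moving it toward a fixed interior point. We ask how closely $M$ stored points can match the smallest correction offered by any feasible point. The feasible set is assumed to be bounded, to have $n$ variables, and to contain a positive point. If the best stored point is selected, the worst-case loss is of exact order $1+n/\ln 2M$. If the stored points may be mixed, it is of exact order $(n\ln 2M)/M$ for $M\le\sqrt n\ln n$. In particular, there exist $O(\sqrt n\ln n)$ points which give a correction within $O(\sqrt n)$ of the best, in $O(n)$ operations per estimate.

**Key words:** quadratic programming, error estimates, interior points, dominating sets.

**1. Introduction.** Dual methods for the problem

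$$\min\ f(x)=\tfrac12x^THx+v^Tx\qquad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1}$$

with $x\in R^n$, $H$ symmetric positive definite and $A$ of full row rank, produce estimates which satisfy the equations but may have negative components. Following Fiacco and McCormick (1968) and Robinson (1975), Charnes and Semple (1991) replace such an estimate $x$ by a feasible point $\theta x+(1-\theta)\hat x$, where $\hat x$ is an interior point found in advance. The resulting error bound has a term proportional to $1-\theta$. They remark that this factor could be reduced by fitting $\hat x$ to the estimate, but do not pursue the matter.

An exact fit requires a linear program for every estimate, which is the expense their bound was designed to avoid. A natural compromise is to store $M$ points. One may then *select* the best of them or *mix* them, that is, use a convex combination. Let $\operatorname{sel}(n,M)$ and $\operatorname{mix}(n,M)$ be the factors lost against the exact fit when the points are chosen as well as possible. The worst case is taken over all estimates and all bounded feasible sets containing a positive point. We prove that, for all $n,M\ge1$ and absolute constants $C_1,C_2>0$,

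$$C_1\Big(1+\frac n{\ln2M}\Big)\le\operatorname{sel}(n,M)\le C_2\Big(1+\frac n{\ln2M}\Big), \tag{2}$$

$$C_1\Big(\frac{n\ln2M}M+\sqrt{\frac n{\ln2M}}\Big)\le\operatorname{mix}(n,M)\le C_2\Big(\frac{n\ln2M}M+\sqrt n\Big). \tag{3}$$

The two sides of (3) have the same order when $M\le\sqrt n\ln n$. Thus a loss of order $\sqrt n$ takes $\Theta(\sqrt n\ln n)$ points with mixing and $\exp\Theta(\sqrt n)$ points with selection.

For $M=1$ the answer is contained in known properties of centers of convex sets (Sonnevend (1986), Belloni and Freund (2008)). For larger $M$ the closest work we know is in robust optimization, where a convex subset of the orthant is dominated componentwise by a scaled polytope. Bertsimas and Goyal (2012) and Ben-Tal, El Housni and Goyal (2020) obtain the factor $O(\sqrt n)$ with about $n$ vertices. Thomä, Walther and Schiffer (2023) obtain $2\sqrt n+1$ with $n+1$ vertices, and Barvinok (2014) has a comparable result for symmetric bodies. Ben-Tal, El Housni and Goyal also show that polynomially many vertices cannot improve the exponent $1/2$. The square root on the left of (3) is a quantitative form of their example. A limitation on selection, in a different model, appears in El Housni and Goyal (2018).

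Our upper estimates hold for arbitrary compact convex subsets of the orthant containing a positive point. They reduce the number of vertices in these domination theorems from $n+1$ to $O(\sqrt n\ln n)$. The lower estimates show that this number, including its logarithm, has the best possible order.

In section 2 we define the loss and relate it to the error. Section 3 constructs the stored points from an extremal partition of the variables. Section 4 gives the lower estimates, the main one coming from a sparse Markov decision problem.

**2. The Dual Estimate and Its Correction.** Write $K$ for the feasible set of (1) and $x^*$ for the optimal solution. Throughout we assume:

(A) $K$ is bounded and contains a point with all components positive.

Put

$$P=H^{-1}-H^{-1}A^T(AH^{-1}A^T)^{-1}AH^{-1},\qquad c=-Pv+H^{-1}A^T(AH^{-1}A^T)^{-1}b.$$

Direct calculation gives $AP=0$, $Ac=b$, $PHP=P$, $P(Hc+v)=0$, and $PHw=w$ whenever $Aw=0$. Moreover $x^*=Pu^*+c$ for some $u^*\ge0$ with $(u^*)^Tx^*=0$ (Charnes and Semple (1991), section 2).

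An *estimate* is a point $x=Pu+c$ with $u\ge0$. Every solution of $Ax=b$ is an estimate. Indeed, (A) and Gordan's theorem give a positive vector in the range of $A^T$, and a large multiple of it may be added to $u=H(x-c)$ without changing $Pu$.

For an estimate $x$ and $q\in K$ define

$$\gamma(x,q)=\min\{\gamma\ge0:\ x+\gamma q\ge0\},\qquad\gamma^*(x)=\min_{q\in K}\gamma(x,q),$$

with $\min\emptyset=\infty$. The corrected point is $(x+\gamma q)/(1+\gamma)$, so $\gamma=(1-\theta)/\theta$. The role of $\gamma$ is shown by the following variant of Theorem 3.3 of Charnes and Semple. The multiplier estimate in its proof is classical; compare Bertsekas (1999).

PROPOSITION 2.1. Let $f_0\le f(x^*)$, let $x=Pu+c$ with $u\ge0$, and suppose $x+\gamma q\ge0$ with $q\in K$ and $\gamma\ge0$. Then

$$(x-x^*)^TH(x-x^*)\le x^Tu+\gamma\,(f(q)-f_0).$$

*Proof.* The left side equals $(u-u^*)^T(x-x^*)$, which is at most $x^Tu-x^Tu^*\le x^Tu+\gamma q^Tu^*$. Since $q-x^*$ lies in the range of $P$ and $P(Hx^*+v)=Pu^*$, convexity gives

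$$q^Tu^*=(q-x^*)^T(Hx^*+v)\le f(q)-f(x^*).\qquad\square$$

The *loss* of a compact set $Q\subseteq K$ is the least $\alpha\ge1$, possibly infinite, such that

$$\min_{q\in Q}\gamma(x,q)\le\alpha\,\gamma^*(x)\quad\text{for every estimate }x.$$

Take the infimum of the loss of $\{q_1,\dots,q_M\}$ over $q_j\in K$, and then the supremum over all $K\subset R^n$ satisfying (A). This is $\operatorname{sel}(n,M)$. Using the convex hull of the $q_j$ instead defines $\operatorname{mix}(n,M)$.

**Lemma 2.2.** *(i) If every $y\in K$ satisfies $y\le\alpha q$ for some $q\in Q$, where $\alpha\ge1$, then $Q$ has loss at most $\alpha$.*

*(ii) If $Q$ has finite loss $\alpha$ and $y,z\in K$, then some $q\in Q$ satisfies $y_i\le\alpha q_i$ for all $i$ with $z_i=0$.*

*Proof.* For (i), $x+\gamma y\ge0$ implies $x+\alpha\gamma q\ge0$. For (ii), take $x=z+\varepsilon(z-y)$ with any $\varepsilon>0$. Then $\gamma^*(x)\le\varepsilon$, so $x+\alpha\varepsilon q\ge0$ for some $q\in Q$. $\square$

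Let $\bar y$ be the analytic center, which maximizes $\sum_i\ln y_i$ on $K$. Its optimality condition is

$$\sum_i y_i/\bar y_i\le n\qquad(y\in K). \tag{4}$$

Hence the single point $\bar y$ has loss at most $n$. The point maximizing the smallest component, which Charnes and Semple suggest, has no such guarantee: for the constraint $x_1+\varepsilon x_2=1$ its loss exceeds $1/\varepsilon$. We allow stored points on the boundary of $K$, since averaging them with $\bar y$ makes them positive and at most doubles the loss.

**3. Upper Estimates.** The arguments of this section use only that $K$ is a compact convex subset of the orthant with a positive point. If the feasible set is unbounded, they apply with $K$ replaced by a feasible level set of $f$ containing such a point.

We divide the variables into groups, give each group its own point, and weight that point by the size of the group.

**Lemma 3.1.** *Let $1\le t\le n$ be an integer. There are a partition of $\{1,\dots,n\}$ into groups $S$ of size at most $t$, and points $y^S\in K$, such that the numbers*

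$$\ell_i=|S|\,y_i^S\qquad(i\in S)$$

*are positive and have the following property. For every $y\in K$ and every $r$, the $r$-th largest of the ratios $y_i/\ell_i$ is at most $e/\min(r,t)$.*

*Proof.* Choose the partition and the points to maximize $\prod_i\ell_i$. The maximum exists by compactness, and it is positive.

It suffices to treat $r\le t$. Suppose that $ry_i>e\ell_i$ on a set $T$ of $r$ indices. Remove these indices from their groups, keep the points of the groups that remain, and make $T$ a new group with point $y$.

The sum of $\ln\ell_i$ over $T$ rises by more than $r$. A group which shrinks from size $s$ to size $s'\ge1$ loses $s'\ln(s/s')\le s-s'$ on its remaining members. These losses total at most $r$, which contradicts maximality. $\square$

For any $m\ge1$ the groups can be packed into $m$ *bins* of at most $n/m+t$ indices each, by always putting the next group in a least loaded bin. For a nonempty bin $B$ put

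$$q^B=\frac1{|B|}\sum_{S\subseteq B}|S|\,y^S\in K,\qquad\text{so that}\quad|B|\,q_i^B\ge\ell_i\quad(i\in B). \tag{5}$$

For an empty bin put $q^B=\bar y$.

**Theorem 3.2.** *Suppose (A) holds, $n\ge2$ and $2\le M\le n+1$. There exist $q_1,\dots,q_M\in K$ and a rule which, given an estimate $x$, finds in $O(n)$ operations weights $\lambda_j\ge0$ such that $x+\sum_j\lambda_jq_j\ge0$ and*

$$\gamma^*(x)\le\Lambda(x):=\sum_j\lambda_j\le\Big(\frac{23\,n(1+\ln M)}M+7\sqrt n\Big)\gamma^*(x).$$

*Proof.* Put $m=M-1$, $t=\lceil n/m\rceil$ and $R=\min(m,\lfloor\sqrt n\rfloor)$. Apply Lemma 3.1 and pack the groups into $m$ bins of size at most $2t$. Store $\bar y$ and the points $q^B$.

Write $x_i^-=\max(-x_i,0)$. Let $I$ consist of $R$ indices with the largest ratios $x_i^-/\bar y_i$. Give $\bar y$ and $q^B$ the weights

$$\lambda_0=\max_{i\notin I}\frac{x_i^-}{\bar y_i},\qquad\lambda_B=|B|\max_{i\in I\cap B}\frac{x_i^-}{\ell_i},$$

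an empty maximum being zero. With linear-time selection this takes $O(n)$ operations. By (5), $x+\lambda_0\bar y+\sum_B\lambda_Bq^B\ge0$, and so $\gamma^*\le\Lambda$.

Choose $y\in K$ with $x^-\le\gamma^*y$. By (4),

$$\lambda_0\le\frac{n\gamma^*}{R+1}\le\Big(\frac nM+\sqrt n\Big)\gamma^*.$$

By Lemma 3.1,

$$\sum_B\lambda_B\le2t\gamma^*\sum_{r=1}^R\frac e{\min(r,t)}\le2e\gamma^*\big(t(1+\ln R)+R\big).$$

The result follows from $t\le4n/M$ and $R\le\min(M,\sqrt n)$. $\square$

This proves the upper estimate in (3). For $M=1$ or $n=1$ use $\bar y$ alone, and for $M>n+1$ use only $n+1$ points.

COROLLARY 3.3. Suppose (A) holds, $n\ge2$ and $f_0\le f(x^*)$. With $M=\lceil\sqrt n\ln n\rceil+1$ points chosen as above, every estimate $x=Pu+c$, $u\ge0$, satisfies

$$(x-x^*)^TH(x-x^*)\le x^Tu+\Lambda(x)\max_j\,(f(q_j)-f_0),$$

where $\Lambda(x)=O(\sqrt n)\,\gamma^*(x)$.

*Proof.* Apply Proposition 2.1 to the mixture given by Theorem 3.2, and use the convexity of $f$. $\square$

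For selection we use the same lemma with bins of several sizes. When the list is long we use instead a random covering, in the manner of Rogers (1957).

**Theorem 3.4.** *Suppose (A) holds and $s\le n/2$ is one of $1,2,4,\dots$. There is a set of at most $e^{4s}$ points of $K$ with loss at most $7n/s$.*

*Proof.* We verify the condition of Lemma 2.2(i).

First let $s^3\le n$. Apply Lemma 3.1 with $t=s$. For each $r=1,2,4,\dots$ with $r<s$, pack the groups into $s^2/r$ bins, each of size at most $nr/s^2+s\le2nr/s^2$. Choose a family $\mathcal B_r$ of $r$ bins from each packing and form

$$\frac ns\,\bar y+\sum_r\frac er\sum_{B\in\mathcal B_r}|B|\,q^B. \tag{6}$$

The coefficients sum to at most $n/s+\sum_r2enr/s^2<7n/s$. Divide by their sum, and store the resulting point of $K$ for every choice of the families. The logarithm of the number of choices is at most

$$\sum_r r\ln(es^2/r^2)\le s\sum_{j\ge1}2^{-j}(1+2j\ln2)<4s.$$

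Let $y\in K$. By (4), fewer than $s$ indices have $y_i>(n/s)\bar y_i$. Rank these by decreasing $y_i/\ell_i$. Those with rank in $[r,2r)$ satisfy $y_i\le e\ell_i/r$, and they lie in at most $r$ bins of the packing belonging to $r$. Include these bins in $\mathcal B_r$. By (5), the vector (6) dominates $y$.

Now let $s^3>n$, and put $\alpha=n/s\ge2$. Classify $y\in K$ by the integers $\lfloor y_i/(\alpha\bar y_i)\rfloor$. These sum to at most $s$, so there are at most $(n+1)^s$ classes. Fix a representative $y'$ of each class. Every member $y$ of that class satisfies $y\le y'+\alpha\bar y$.

A uniformly distributed point $z\in K$ falls in $y'/\alpha+(1-1/\alpha)K$ with probability at least $(1-1/\alpha)^n\ge4^{-s}$, and then $y'\le\alpha z$. By the union bound, some list of

$$\lfloor4^ss\ln(n+1)\rfloor+1\le3\cdot4^ss\ln s+1\le e^{4s}$$

points $z$ serves every representative. The points $(z+\bar y)/2$ then have loss at most $2\alpha$. $\square$

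For the upper estimate in (2), take the largest admissible $s$ with $e^{4s}\le M$. If there is none, use $\bar y$.

**4. Lower Estimates.** An example with fewer than $n$ variables can be enlarged by adding variables fixed at 1. We begin with two elementary examples.

PROPOSITION 4.1. For all $n$ and $M$,

$$\operatorname{sel}(n,M)\ge\frac n{e\lceil\ln2M\rceil},\qquad\operatorname{mix}(n,M)\ge\frac16\sqrt{\frac{\lfloor n/2\rfloor}{\ln2M}}.$$

*Proof.* For selection, let $K$ be the unit simplex and $s=\lceil\ln2M\rceil$. We may assume $s<n$. If the loss is $\alpha$, Lemma 2.2(ii) shows that for every $s$-set $S$ some stored point is at least $1/(\alpha s)$ on all of $S$. One point has at most $\alpha s$ such components, so it serves at most a fraction $(\alpha s/n)^s$ of the sets. Thus $M(\alpha s/n)^s\ge1$, and $\alpha\ge n/(es)$.

For mixing, put $h=\lfloor n/2\rfloor$. We may assume $\ln2M\le h/4$. Let $t=\lfloor\sqrt{h\ln2M}\rfloor$, and let $K$ be given by $x,x'\ge0$, $x_i+x_i'=1$ $(i\le h)$ and $\sum x_i=t$. Write $q(S)$ for the sum of the $x$-components of $q$ over $S$.

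For a uniformly random $t$-set $S$, the mean of $e^{q(S)}$ is at most its value under sampling with replacement (Hoeffding (1963), Theorem 4). That value is at most $(1+(e-1)t/h)^t\le e^{2t^2/h}$. Hence some $S$ has

$$q_j(S)\le\ln M+2t^2/h\le3\ln2M\quad\text{for all }j.$$

Since $t\le h/2$, Lemma 2.2(ii) applies with $y=1$ and $z=0$ on $S$. It gives $\alpha\ge t/(3\ln2M)$, which suffices. $\square$

This completes (2). For (3) it remains to obtain the term $(n\ln2M)/M$. We construct a polytope in which mass branches at each step. One point can place unit mass on each of about $\ln M$ scales, but no point can gather this mass on a single scale.

Fix $\kappa=8^7$ and $D=\kappa^5$. The *states* are $1,\dots,h$. Take permutations $\pi_{k,d}$ of the states, for $0\le k\le\kappa$ and $1\le d\le D$. An *action* is a pair $a=(i,d)$ with $i\le h$ and $d\le D$. Its *ends* are the states $a_k=\pi_{k,d}(i)$. Let $n_a(T)$ be the number of $k$ with $a_k\in T$. We need a standard sparsity property of random hypergraphs.

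**Lemma 4.2.** *There is an absolute constant $\delta>0$ such that, for every $h$, the permutations can be chosen to satisfy*

$$\sum_{a:\ n_a(T)\ge2}n_a(T)\le3|T|\qquad\text{whenever }|T|\le\delta h. \tag{7}$$

*Proof.* Choose them independently and uniformly. Suppose (7) fails with $|T|=t$. A minimal violating collection of actions has $m$ ends in $T$, where $3t<m\le3t+\kappa+1$, and has at most $m/2$ members.

There are at most $(eh/t)^{m/3}$ choices of $T$, at most $(eDh/t)^{m/2}$ choices of the actions, and at most $2^{(\kappa+1)m}$ choices of the ends. The specified ends all lie in $T$ with probability at most $(t/h)^m$. The product of these bounds is $[C(t/h)^{1/6}]^m$ with $C$ absolute, which is at most $4^{-m}$ for small $\delta$. Summing over $t<m$ and over $m$ gives a probability less than 1. $\square$

Fix such permutations, and call $T$ *small* if $|T|\le\delta h$. We use two kinds of directed multigraph on the states. The first has the arcs $a_0\to a_k$ for all $a$ and all $k\ge1$. The second has the arcs $a_k\to a_{k'}$ for all $a$ and one fixed pair $k\ne k'$. By (7), in either kind a small set $T$ contains at most $3|T|$ arcs.

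Given nonnegative arc weights, let $(Wg)(s)$ be the weighted sum of $g(s')$ over the arcs $s'\to s$. Let $W_T$ use only the arcs inside $T$. The next proof uses a familiar orientation argument; compare Hayes (2006).

**Lemma 4.3.** *In a graph of either kind, suppose each weight is at most $\omega$. Suppose the weights leaving any state total at most 1, and those entering it total at most $J$. For small $T$ and $1<p<\infty$,*

$$\|W_T\|_p\le(3\omega)^{1-1/p}+(3\omega)^{1/p}J^{1-1/p}.$$

*Proof.* By Hall's theorem, each arc inside $T$ can be assigned to one of its endpoints so that no state receives more than three arcs. The arcs assigned to their heads form a matrix with column sums at most 1 and row sums at most $3\omega$. The others form a matrix with column sums at most $3\omega$ and row sums at most $J$. Apply $\|\cdot\|_p\le\|\cdot\|_1^{1/p}\|\cdot\|_\infty^{1-1/p}$ to each. $\square$

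Let $L\ge2$ be an integer and $\beta=1-1/L$. Define $K$ in the $(D+2)h$ nonnegative variables $x_a,\sigma_s,\zeta_s$ by

$$\sum_s\sigma_s=1,\qquad X(s)+\zeta_s=\sigma_s+\frac\beta\kappa\sum_{(a,k):\ k\ge1,\ a_k=s}x_a, \tag{8}$$

where $X(s)$ abbreviates $\sum_{a:\,a_0=s}x_a$. These are the occupation measures of a discounted decision process which may start anywhere and stop at any time. Summing over $s$ gives $\sum X(s)/L+\sum\zeta_s=1$. Hence $K$ is bounded and

$$\sum_sX(s)\le L. \tag{9}$$

Uniform $\sigma$ and small positive $x_a$ give a positive point, so (A) holds.

Inequality (9) alone would permit $L/\tau$ states with $X(s)\ge\tau$. A truncation argument, of the kind used for weak type estimates, removes the factor $L$.

**Lemma 4.4.** *Suppose $\tau>0$ and $(D+1)L\,(L/(\delta h\tau))^{1/6}\le1$. Then every point of $K$ satisfies*

$$G:=\sum_s\min(X(s)/\tau,1)^{7/6}\le4/\tau.$$

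*Proof.* Give the arc $a_0\to a_k$ the weight $\beta x_a/(\kappa X(a_0))$, or zero if $X(a_0)=0$. Then (8) gives $X\le\sigma+WX$.

Put $\xi=L/(\delta h)$ and $\eta=(\xi/\tau)^{1/6}$. The set $T=\{s:X(s)\ge\xi\}$ is small by (9). Lemma 4.3 with $\omega=1/\kappa$ and $J=D$ yields

$$\|W_T\|_{7/6}\le(3^{1/7}+3^{6/7})\kappa^{-1/7}\le\tfrac12.$$

Let $g=\min(X,\tau)$ and $\varphi=(g/\tau)^{1/6}$. We have $\varphi\le1$, with equality wherever $X>g$. As the column sums of $W$ are at most 1, it follows that $\varphi^TW(X-g)\le\varphi^T(X-g)$. Multiplying $X\le\sigma+WX$ by $\varphi^T$ therefore gives

$$\tau G=\varphi^Tg\le1+\varphi^TWg.$$

We split the last term into three parts.

- By Hölder's inequality, the arcs inside $T$ contribute at most $\frac12\|\varphi\|_7\|g\|_{7/6}=\tau G/2$.
- The arcs with head outside $T$ contribute at most $\eta L$, because $\varphi\le\eta$ there.
- The arcs entering $s\in T$ from outside $T$ contribute at most $D\xi\varphi(s)\le D\eta X(s)$. Their total is at most $D\eta L$.

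Thus $\tau G/2\le1+(D+1)\eta L\le2$. $\square$

**Theorem 4.5.** *There is an absolute constant $C_0>0$ such that $\operatorname{mix}(n,M)\ge C_0\,(n\ln2M)/M$ for all $n$ and $M$.*

*Proof.* Since $\operatorname{mix}(n,M)$ is at least 1 and is nonincreasing in $M$, we may assume that $n\ge D+2$ and that $M$ exceeds any given absolute constant. Put

$$h=\Big\lfloor\frac n{D+2}\Big\rfloor,\qquad L=\Big\lfloor\frac{\ln M}{2\ln(\kappa(D+1)^2)}\Big\rfloor,\qquad\tau=\frac{72M}h.$$

For large $M$ we have $L\ge2$, the hypothesis of Lemma 4.4 holds, and

$$L\kappa^L(D+1)^{2L}\le L\sqrt M\le\delta M. \tag{10}$$

Let $q_1,\dots,q_M$ be points of the polytope (8) whose convex hull has finite loss $\alpha$. Let $X_1,\dots,X_M$ be their functions $X$.

*A random point of $K$.* Take the complete $\kappa$-ary tree with levels $0,\dots,L-1$. It has at most $\kappa^L$ nodes. Independently give the root a uniform state and every node a uniform label in $\{1,\dots,D\}$. A node $\nu$ with state $s_\nu$ and label $d$ uses the action $a=(\pi_{0,d}^{-1}(s_\nu),d)$, and its $k$-th child receives the state $a_k$.

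Give each node at level $l$ the weight $(\beta/\kappa)^l$. Let $x_a$ be the total weight of the nodes using $a$, and let $\sigma$ be the unit vector at the state of the root. Then (8) determines $\zeta\ge0$, and we obtain a point $y\in K$. Denote its function $X$ by $X_y$. The total weight of the nodes is $L(1-\beta^L)\ge L/2$.

*Correlations along the tree.* A *family* consists of a node and its children. Call two nodes adjacent if they lie in a common family. At most $2\kappa^t$ nodes are at distance $t\ge1$ from a given node, and all distances are at most $2L$.

Given all the labels, $s_\nu$ is a bijective image of the state of the root. It is therefore uniform and independent of the labels. A shortest path from $\nu$ to $\nu'$ takes at most one step in each family. That step applies $\pi_{k',d}\pi_{k,d}^{-1}$ to the state, where $k\ne k'$ and $d$ is the label of the parent in the family. So the states along the path form a Markov chain. Its transition operators belong to graphs of the second kind, with all weights $1/D$. By Lemma 4.3, their restrictions to small sets have Euclidean norm at most

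$$2\sqrt{3/D}\le(2\kappa)^{-2}. \tag{11}$$

Define $\psi_j(s)=\min(X_j(s)/\tau,1)$ if $X_j(s)\ge\tau\kappa^{-L}$, and $\psi_j(s)=0$ otherwise. Lemma 4.4 gives

$$\|\psi_j\|_2^2/h\le4/(\tau h)=1/(18M).$$

By (9), the support of $\psi_j$ has at most $L\kappa^L/\tau$ states. Each transition multiplies the size of a support by at most $D$. By (10), the union of the supports arising along any one path is small. Hence (11) gives, for nodes at distance $t$,

$$E\,[\psi_j(s_\nu)\psi_j(s_{\nu'})]\le\frac{(2\kappa)^{-2t}}{18M}. \tag{12}$$

*Discarding nodes.* Put

$$Y_{j\nu}=\sum_{\nu'}\min\big(\psi_j(s_\nu),\psi_j(s_{\nu'})\big),$$

where the sum includes $\nu'=\nu$. The square of each minimum is at most the product of its two arguments. Minkowski's inequality and (12) thus give

$$(E\,Y_{j\nu}^2)^{1/2}\le\frac{1+\sum_{t\ge1}2\kappa^t(2\kappa)^{-t}}{\sqrt{18M}}=\frac1{\sqrt{2M}}.$$

Discard $\nu$ if $Y_{j\nu}\ge1$ for some $j$. By Markov's inequality and the union bound, this has probability at most $1/2$. We may therefore fix an outcome in which the remaining nodes have total weight at least $L/4$. If $U$ is the set of their states, then

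$$\sum_{s\in U}X_y(s)\ge L/4. \tag{13}$$

For each $j$, let $\nu$ be a remaining node with the largest $\psi_j(s_\nu)$. The sum of $\psi_j(s_{\nu'})$ over all remaining nodes is at most $Y_{j\nu}<1$. In particular none of these values equals 1, so $X_j\le\tau\psi_j+\tau\kappa^{-L}$ on $U$. Consequently

$$\sum_{s\in U}X_j(s)\le2\tau\qquad(j=1,\dots,M). \tag{14}$$

*Conclusion.* The polytope contains a point $z$ with all $x_a=0$. By Lemma 2.2(ii), $X_y$ is at most $\alpha$ times a convex combination of the $X_j$. Now (13) and (14) give

$$\alpha\ge\frac L{8\tau}=\frac{Lh}{576M},$$

which is of order $(n\ln2M)/M$. $\square$

Theorem 4.5 and Proposition 4.1 complete the proof of (3). No effort has been made to obtain good constants. For $M>\sqrt n\ln n$ the two sides of (3) may differ by a factor of order $\sqrt{\ln M}$, and we have not closed this gap.

We end with the computational side. The stored points depend only on $A$ and $b$, so one set serves every objective and every estimate. Once the points, their objective values and the partition are known, Corollary 3.3 adds $O(n)$ operations per estimate, the same order of work as a single interior point. Our optimality statements concern the correction factor $\gamma$, and not the other terms of the error bound. The preprocessing can be done by a finite search over partitions, with a concave maximization for each group. We do not know whether equally good points can be found in polynomial time.
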